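\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\def\one{\mathbf 1}
\def\tO{\tilde O}
\DeclareMathOperator{\diag}{diag}

\title{Solving Projective Linear Complementarity Problems\\
in $\tO(\sqrt{\text{rank}})$ Iterations, Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give an interior-point algorithm for linear complementarity
  problems (LCPs) whose $n\times n$ matrix is a nonnegative diagonal
  matrix plus a matrix of rank $k$.  This class contains the projective
  LCPs of Gordon, who solved the monotone ones to relative accuracy
  $\epsilon$ in $O(\sqrt n\ln(1/\epsilon))$ iterations of $O(nk^2)$
  flops.  We replace $\sqrt n$ by $\sqrt k$, up to logarithmic factors,
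  and we drop monotonicity: for any sufficient matrix of handicap
  $\kappa$ in this class, the algorithm takes
  $\tO((1+\kappa)^{5/2}\sqrt k\ln(1/\epsilon))$ iterations.  An
  iteration costs $O(nk^2)$ flops deterministically, or
  $\tO(nk+(1+\kappa)k^\omega)$ amortized flops with randomization, where
  $\omega$ is the exponent of matrix multiplication.  The main idea is a
  rule for reweighting the central path that stays stable even when
  Newton steps amplify changes in the weights.
\end{abstract}

\section{Low-rank complementarity problems}

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, with $n\geq2$, the LCP asks
for $x,y\geq 0$ such that $y=Mx+q$ and $x\tr y=0$.  A pair $x,y>0$ with
$y=Mx+q$ is \emph{strictly feasible}, and $x\tr y$ is its \emph{gap}.
Our task is to start from a strictly feasible pair and shrink the gap by
a factor $\epsilon$.

We make two assumptions.  The first is that $M$ is supplied in the form
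\begin{equation}
\label{eq:structure}
M=D+\Phi U,
\end{equation}
where $D\geq0$ is diagonal, and $\Phi\in\Re^{n\times k}$ and
$U\in\Re^{k\times n}$ have rank $k\geq1$.  (Rank-deficient factors can be
replaced by smaller ones.)  The \emph{projective} matrices
$\Phi U+I-\Phi\Phi^\dag$ of Gordon~\cite{gordon}, which come from
Galerkin approximation~\cite{galerkin}, have this form with $D=I$.

The second is that $M$ lies in the class $P_*(\kappa)$ of Kojima et
al.~\cite{kmny}, for some $\kappa\geq0$:
\begin{equation}
\label{eq:pstar}
\sum_i\varphi(\Delta x_i\Delta y_i)\geq0
\quad\text{whenever }\Delta y=M\Delta x,
\qquad\text{where }\varphi(z)=z+4\kappa\max(z,0).
\end{equation}
The least such $\kappa$ is the \emph{handicap}.  Monotone LCPs are the
case $\kappa=0$.  The matrices of finite handicap are exactly the
sufficient matrices~\cite{valiaho}, and they include all $P$-matrices.

Gordon~\cite{gordon} solves monotone projective LCPs in
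$O(\sqrt n\ln(1/\epsilon))$ iterations, for a total of
$O(n^{3/2}k^2\ln(1/\epsilon))$ flops.  There, low rank makes iterations
cheaper but does not reduce their number.  We show
(Thm.~\ref{thm:main}) that
\[
\tO\bigl((1+\kappa)^{5/2}\sqrt k\,\ln(1/\epsilon)\bigr)
\]
iterations suffice, each with one Newton system and one computation of
leverage scores.  For any fixed $\kappa$, the randomized version uses
$\tO((nk^{3/2}+k^{\omega+1/2})\ln(1/\epsilon))$ flops in total.

For general $P_*(\kappa)$ matrices, the best published bound we know is
that of Ma, V\'egh and Vladu~\cite{mvv}:
$O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations to
halve the gap.  Our dependence on $\kappa$ is worse, but our dependence
on $n$ is polylogarithmic.  Our bound is the smaller one once $n$ exceeds
$(1+\kappa)^3k$ by a polylogarithmic factor.  We know of no earlier
iteration bound of this kind for non-monotone low-rank LCPs.

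The closest work in method is that of Lee and Sidford~\cite{ls}, who
solve linear programs in $\tO(\sqrt{\text{rank}})$ iterations by
reweighting the central path.  See~\cite{blss} for a primal-dual version
and~\cite{sz} for a matrix version of their barrier.  A linear program in
$j$ nonnegative variables, with any number of inequalities, is an LCP
with $D=0$, $\kappa=0$ and $k\leq2j$, so our dependence on the rank
matches theirs.  Other work on convex problems keeps $\sqrt n$ iterations
and speeds them up with data structures.  This gives
$\tO(nk^{(\omega+1)/2})$ flops for quadratic programs with a rank-$k$
Hessian and few constraints~\cite{gsz}, and $\tO(nk+k^6\sqrt n)$ for
separable convex programs with $k$ coupling constraints~\cite{lptwy},
suppressing logarithms of the accuracy.  On the convex problems they
cover, the methods of~\cite{blss,lptwy} use fewer flops than ours when
$n$ is large enough.

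Below, products, quotients, functions and inequalities of vectors are
elementwise.  We write $z_+=\max(z,0)$ and $\|z\|_w^2=\sum_iw_iz_i^2$.  A
flop is an exact real operation, including $\exp$, $\ln$ and square root.
We fix $\omega\in(2,\frac52]$ such that $k\times k$ matrices can be
multiplied and inverted in $O(k^\omega)$ flops.  The notation $\tO$ hides
powers of $\ln(n(2+\kappa))$ and of the logarithm of the number of
iterations.

\section{Weighted paths}
\label{sec:paths}

Until Sec.~\ref{sec:full} we assume that $M\in P_*(\kappa)$ is in
\emph{normal form}: $M=I+\Phi V$, where $\Phi$ and $V$ have rank $k$.
For $x,y>0$ and a path parameter $\mu>0$, write
\[
s=x+y,\qquad w=xy/\mu .
\]
We call $w$ the vector of \emph{weights}.  On the usual central path
$w=\one$, and the factor $\sqrt n$ in the iteration count is the square
root of the total weight.  We will keep the total weight near $k$
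instead.

We let each weight respond to changes in its own $s_i$.  Given
$\rho,g\in\Re^n$, our step solves
\begin{equation}
\label{eq:newton}
\Delta y=M\Delta x,\qquad a+b=\rho c+g,
\end{equation}
where we use the abbreviations
\[
a=\frac{\Delta x}{x},\quad b=\frac{\Delta y}{y},\quad
c=\frac{\Delta x+\Delta y}{s},\quad d=\frac{\Delta y-\Delta x}{s},\quad
\chi=\max(|a|,|b|).
\]
To first order, (\ref{eq:newton}) says that
$\Delta\ln(xy)=\rho\,\Delta\ln s+g$.  The usual Newton step has $\rho=0$.
Note that $|c|,|d|\leq\chi$.

\begin{lemma}
\label{lem:newton}
Let $\ell\geq2$ and $K=2\ell\sqrt{1+2\kappa}$.  If
$-\ell\leq\rho\leq1-1/\ell$, then~(\ref{eq:newton}) has a unique
solution, and
\[
\|\chi\|_w\leq \frac{K}{\sqrt2}\|g\|_w,\qquad
\chi\leq2|g|+4\ell|d| .
\]
\end{lemma}

(All lemmas are proved in the appendix.)  The difficulty with adaptive
weights is feedback: correcting the weights moves the point, which
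changes the weights we need.  For linear programs the first of these two
maps is nonexpansive, and Lee and Sidford choose weights for which the
second is a slight contraction.  When $\kappa>0$ the first map can
expand, and a slight contraction no longer compensates.  We will make the
gain of the second map as small as we please.
Lemma~\ref{lem:newton} helps because it charges only for $g$: any change
of weight that we can build into $\rho$ is free.

\section{Consequences of low rank}

Let $\phi_i\tr$ be row $i$ of $\Phi$.  For a vector $\lambda>0$, define
\[
H=\Phi\tr\diag(\lambda)\Phi,\qquad
r_i=\sqrt{\phi_i\tr H^{-1}\phi_i},\qquad \sigma=\lambda r^2 .
\]
We call $r=r(\lambda)$ the \emph{radii}.  The \emph{leverage scores}
$\sigma$ form the diagonal of the orthogonal projection onto the range of
$\diag(\lambda)^{1/2}\Phi$, so $0\leq\sigma\leq1$ and $\sum_i\sigma_i=k$.

As Gordon observed, $\Delta y-\Delta x$ lies in the range of $\Phi$.
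Writing $sd=\Phi\xi$, we have $\xi\tr H\xi=\|sd\|_\lambda^2$, and
Cauchy--Schwarz gives
\begin{equation}
\label{eq:rank}
s_i|d_i|\leq r_i\,\|sd\|_\lambda .
\end{equation}
So, as long as $r_i=O(s_i)$, a step that is short in a weighted Euclidean
norm is short in every coordinate.

We also need to know how fast the radii can grow.  Let $\lambda^->0$ be a
second vector, with radii $r^-$, leverage scores $\sigma^-$ and
projection matrix $P$.  Put
\begin{equation}
\label{eq:psi}
\delta=\bigl(\ln(\lambda^-/\lambda)\bigr)_+,\qquad
\psi_i=\frac{1}{P_{ii}}\sum_jP_{ij}^2\delta_j ,
\end{equation}
with $\psi_i=0$ if $\phi_i=0$.  The next estimate is of a kind familiar
from volumetric and Lewis-weight barriers~\cite{vaidya,ls}.

\begin{lemma}
\label{lem:radii}
Both $\|\psi\|_{\sigma^-}$ and $\|\psi\|_\infty$ are at most
$\|\delta\|_{\sigma^-}$.  If $\|\delta\|_{\sigma^-}\leq0.01$, then
$r\leq r^-e^{0.51\psi}$.
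\end{lemma}

\section{The iteration}

Let $B$ be a sufficiently large absolute constant, and set
\begin{gather*}
\ell=B\ln(n(2+\kappa)),\qquad \beta=1-1/\ell,\qquad
K=2\ell\sqrt{1+2\kappa},\qquad R=(BK\ell)^2,\\
W=B^2K^2Rk,\qquad \eta=\frac1{BK\ell^3\sqrt R},\qquad
\gamma=\frac{\eta}{\sqrt R},\qquad \theta=\frac{\eta}{K\sqrt W}.
\end{gather*}
Here $W$ bounds the total weight, $\eta$ sets the length of a step, and
$\theta$ is the change in $\ln\mu$ per step.  These choices give
\begin{equation}
\label{eq:params}
\frac1\theta=B^4K^5\ell^5\sqrt k,\qquad
\ell\gamma=\frac{\eta}{BK},\qquad
\theta W=B\eta\sqrt{Rk},\qquad
\theta\sqrt k\leq\gamma .
\end{equation}
Also $K\geq\ell\geq B$ and $2^{-\ell}\leq1/n$.  Since
$\ln R\leq2\ln(2\ell^3)+\ell/B$, we have $R^{1/\ell}\leq2$.

A \emph{state} is a tuple $(x,y,\mu,u,m,\lambda^-)$, where
$x,y,u,\lambda^-$ are positive vectors, $\mu>0$, and $m\geq0$ is a
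vector.  We call $u$ the \emph{reserves} and $m$ the \emph{margins}.  A
state determines $s$ and $w$, as well as
\begin{equation}
\label{eq:derived}
\begin{gathered}
v=(m/s)^\ell,\qquad t=u+\frac{v^2}{u}+\frac kn,\qquad
\bar w=\max(w,t),\qquad f=\ln(\bar w/w),\\
\hat m=\max(m,s/R),\qquad \lambda=u\,s^{-\beta}\hat m^{\beta-2}.
\end{gathered}
\end{equation}
From $\lambda$ and $\lambda^-$ we get $r,\sigma,r^-,\sigma^-,\delta,\psi$
as in the last section.  The vector $t$ is a target lower bound on the
weights, and $f$ measures the shortfall.  Coordinate $i$ is \emph{near}
if $s_i\leq Rm_i$, and \emph{far} otherwise.

\begin{figure}[ht]
\hrule\vspace{1ex}
In: a state $(x,y,\mu,u,m,\lambda^-)$; a sign $\varsigma\in\{-1,+1\}$.\\
Out: a state with path parameter $\mu^+=e^{\varsigma\theta}\mu$.
\begin{enumerate}
\setlength{\itemsep}{.3ex}
\item Let $\bar\beta_i=\beta$ if $i$ is near and $\bar\beta_i=0$ if $i$
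  is far.  Set
  \[
  \rho=\frac{\bar\beta u-(2\ell+\bar\beta)v^2/u}{\bar w},\qquad
  g=f+(\varsigma-1)\theta .
  \]
\item Solve~(\ref{eq:newton}).  Set $x^+=x+\Delta x$, $y^+=y+\Delta y$
  and $s^+=x^++y^+$.
\item Set $m^+=r$, or choose any other $m^+$ that
  satisfies~(\ref{eq:margin}).
\item Set $u'=e^{-\theta}u\,(s^+/s)^{\bar\beta}$ and
  $u^+=\max(u',(m^+/s^+)^\ell)$.
\item Return $(x^+,y^+,\mu^+,u^+,m^+,\lambda)$.
\end{enumerate}
\hrule
\caption{One iteration.}
\label{fig:step}
\end{figure}

Fig.~\ref{fig:step} shows one iteration.  The margins track the radii
with a lag of one step.  To allow approximate radii, we accept any $m^+$
with
\begin{equation}
\label{eq:margin}
r\leq m^+\leq1.01\,r,\qquad m^+\leq me^{\pi},\qquad
\text{where }\pi=0.6\psi+\theta .
\end{equation}
On near coordinates, the update $m^+=r$ has the form of the fixed-point
iteration of Cohen and Peng~\cite{cp} for Lewis weights with exponent
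$\beta$.

The rule is designed as follows.  The term $v^2/u$ is a steep wall that
keeps $s_i$ from falling much below $m_i$.  The dependence of $t$ on $s$
is built into $\rho$, so to first order a shortfall arises mainly when
margins grow.  Margins grow when $\lambda$ decreases.  On a near
coordinate the reserve scales like $s_i^\beta$, so the motion of $s_i$
does not decrease $\lambda_i$.  On a far coordinate it can, but there the
leverage score is only $O(1/R)$ times the weight.  This damps the
feedback by a factor $\sqrt R$.  The price is that near coordinates
accumulate weight.  However, their reserves sum to $O(Rk)$, and a slow
decay of all the weights is enough to pay for them.

To make this precise, call a state \emph{good} if
\begin{align}
&v\leq u, && \textstyle\sum_i\bar w_i\leq W, \tag{G1}\\
&\|f\|_{\bar w}\leq\eta/K, && \|f\|_\infty\leq\eta\sqrt R, \tag{G2}\\
&r^-\leq m\leq1.01\,r^-, && \|\ln(\lambda/\lambda^-)\|_\infty\leq0.04,
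  \tag{G3}\\
&\|\delta\|_{\sigma^-}\leq100\gamma. \tag{G4}
\end{align}
In a good state $w\leq\bar w\leq2w$, and therefore
\begin{equation}
\label{eq:products}
x_iy_i\geq\frac{\mu}{2n}\quad\text{for all }i,\qquad x\tr y\leq\mu W .
\end{equation}
Neither the iteration nor the definition of a good state mentions $q$.
If we are free to choose $q$, a good state is easy to write down.

\begin{lemma}
\label{lem:init}
Let $\lambda^-=\one$, $m=r(\one)$, $u=R^\beta(m^2+k/n)$,
$x=y=\frac R2\sqrt{m^2+k/n}$ and $\mu=R^{2-\beta}/12$.  For every
$C>0$, the state $(Cx,Cy,C^2\mu,u,Cm,C^{-2}\lambda^-)$ is good.
\end{lemma}

\section{Correctness of the iteration}

We first record how weights and leverage scores compare.

\begin{lemma}
\label{lem:compare}
In a good state:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $u_i\leq1.1R\sigma_i$ if $i$ is near;
\item[(b)] $\sigma_i\leq5\bar w_i/R$ if $i$ lies in
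  $F=\{i: s_i\geq Rm_i/2\}$;
\item[(c)] $v\leq3\sigma+1/n$;
\item[(d)] $r\leq2s$ and $\lambda s^2\leq2R\bar w$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:step}
Started from a good state, the iteration of Fig.~\ref{fig:step} is well
defined and returns a good state.  This remains true if step~2 uses any
$x^+,y^+$ with
\begin{equation}
\label{eq:tolerance}
|x^+-x-\Delta x|\leq\frac{\theta}{B\ell}\,x,\qquad
|y^+-y-\Delta y|\leq\frac{\theta}{B\ell}\,y .
\end{equation}
\end{theorem}

\begin{proof}
In this proof $O(\cdot)$ hides absolute constants that do not depend on
$B$.  A superscript $+$ marks a quantity of the new state.

\emph{The step is short.}  The numerator of $\rho$ is
$\bar\beta(u-v^2/u)-2\ell v^2/u$.  Since $v^2/u\leq v\leq u$ and
$\bar w\geq u+v^2/u$, we get
\begin{equation}
\label{eq:rho}
-\ell\leq\rho\leq\beta,\qquad \bar w|\rho|\leq\bar\beta u+2\ell v .
\end{equation}
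So Lemma~\ref{lem:newton} applies.  By (G1) and (G2),
$\|g\|_{\bar w}\leq\eta/K+2\theta\sqrt W=3\eta/K$.  Using
$w\leq\bar w\leq2w$, we obtain
\begin{equation}
\label{eq:chi2}
\|\chi\|_{\bar w}\leq3\eta .
\end{equation}
By~(\ref{eq:rank}) and Lemma~\ref{lem:compare}(d),
$\|d\|_\infty\leq2\sqrt{2R}\,\|d\|_{\bar w}\leq9\eta\sqrt R$.  Also
$\|g\|_\infty\leq3\eta\sqrt R$.  The second bound of
Lemma~\ref{lem:newton} now gives
\begin{equation}
\label{eq:chiinf}
\|\chi\|_\infty\leq42\,\ell\eta\sqrt R=\frac{42}{BK\ell^2}.
\end{equation}
In particular $x^+,y^+>0$.  Writing $h=\ln(s^+/s)$, we have
\begin{equation}
\label{eq:h}
h=c+O\Bigl(\chi^2+\frac{\theta}{B\ell}\Bigr),\qquad
h_+\leq\chi+\theta,\qquad \ell\|h\|_\infty=O(1/B).
\end{equation}

\emph{Margins grow slowly.}  By (G3), (G4) and Lemma~\ref{lem:radii},
$r\leq me^{0.51\psi}$, so $m^+=r$ satisfies~(\ref{eq:margin}).  By (G3),
$H$ is within a factor $e^{0.04}$ of the corresponding matrix for
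$\lambda^-$.  Hence
\begin{equation}
\label{eq:close}
e^{-0.02}r\leq m\leq e^{0.03}r,\qquad \sigma\leq e^{0.08}\sigma^- .
\end{equation}
Lemma~\ref{lem:radii}, (G4) and Lemma~\ref{lem:compare}(c) then give
\begin{equation}
\label{eq:pi}
\|\pi\|_\sigma\leq60e^{0.04}\gamma+\theta\sqrt k\leq64\gamma,\qquad
\|\pi\|_\infty\leq61\gamma,\qquad
\|\pi\|_v^2\leq3\|\pi\|_\sigma^2+\|\pi\|_\infty^2=O(\gamma^2).
\end{equation}

\emph{Condition (G3).}  Its first half is part of~(\ref{eq:margin}).  For
the second half, write
\begin{equation}
\label{eq:dlambda}
\ln\frac{\lambda^+}{\lambda}
=\ln\frac{u^+}{u}-\beta h-(2-\beta)\ln\frac{\hat m^+}{\hat m}.
\end{equation}
We have $|\ln(u'/u)|=O(1/B)$ and
$v^+\leq ve^{\ell(\pi+|h|)}\leq ue^{O(1/B)}$, so $|\ln(u^+/u)|=O(1/B)$.
By~(\ref{eq:margin}) and~(\ref{eq:close}),
$e^{-0.03}m\leq m^+\leq e^{0.03}m$.  Since $|h|\leq0.03$, the same bounds
hold for $\hat m^+$ and $\hat m$.  As $2-\beta\leq1.1$, the absolute
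value of~(\ref{eq:dlambda}) is at most $0.033+O(1/B)\leq0.04$.

\emph{Condition (G4).}  Suppose $i\notin F$.  Then $i$ is near, so
$\ln(u^+_i/u_i)-\beta h_i\geq-\theta$.  Also $s_i^+\leq2s_i<Rm_i$, so
$\hat m_i^+\leq\hat m_ie^{\pi_i}$.  Suppose instead $i\in F$.  Whether
$i$ is near or far, $\ln(u^+_i/u_i)-\beta h_i\geq-\theta-\beta(h_i)_+$
and $\hat m^+_i\leq\hat m_ie^{\pi_i+(h_i)_+}$.  Substituting
into~(\ref{eq:dlambda}) and using~(\ref{eq:h}),
\[
\delta^+\leq3\theta+1.1\pi+2\chi\one_F,
\]
where $\one_F$ is the indicator vector of $F$.  By
Lemma~\ref{lem:compare}(b) and~(\ref{eq:chi2}),
$\|\chi\one_F\|_\sigma\leq3\eta\sqrt{5/R}\leq7\gamma$.  Therefore
$\|\delta^+\|_\sigma\leq(3+1.1\cdot64+14)\gamma\leq100\gamma$.

\emph{Condition (G2).}  We show that the weights keep up with their
targets to within a multiple of
\[
\zeta=\ell^2\chi^2+\frac\theta B+\frac{\ell v\pi+\theta k/n}{\bar w}.
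\]
Since $v\leq\bar w$ and $k/n\leq\bar w$, the
bounds~(\ref{eq:params}), (\ref{eq:chi2}), (\ref{eq:chiinf})
and~(\ref{eq:pi}) give
\begin{equation}
\label{eq:zeta}
\begin{aligned}
\|\zeta\|_{\bar w}&\leq\ell^2\|\chi\|_\infty\|\chi\|_{\bar w}
 +\frac{\theta\sqrt W}{B}+\ell\|\pi\|_v+\theta\sqrt k
 =O\Bigl(\frac{\eta}{BK}\Bigr),\\
\|\zeta\|_\infty&\leq\ell^2\|\chi\|_\infty^2+\ell\|\pi\|_\infty+2\theta
 =O\Bigl(\frac{\eta\sqrt R}{B}\Bigr).
\end{aligned}
\end{equation}
For the new weights, (\ref{eq:newton}) and~(\ref{eq:tolerance}) yield
\begin{equation}
\label{eq:neww}
\ln w^+=\ln w+a+b-\varsigma\theta+O(\chi^2+\theta/B)
=\ln\bar w-\theta+\rho c+O(\zeta).
\end{equation}
For the new targets, note that $z+(v_i^+)^2/z$ is minimized over $z>0$ at
$z=v_i^+$ when $v_i^+>0$.  So raising $u'$ to $u^+$ in step~4 cannot
raise the target, and
\[
e^\theta t^+\leq e^\theta\Bigl(u'+\frac{(v^+)^2}{u'}+\frac kn\Bigr)
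\leq ue^{\bar\beta h}
+\frac{v^2}{u}e^{2\theta+2\ell\pi-(2\ell+\bar\beta)h}+e^\theta\frac kn .
\]
All exponents on the right are $O(1/B)$.  Expanding them, and using
$\theta\leq\pi$, $v^2/u\leq v$ and the definition of $\rho$,
\[
e^\theta t^+\leq t+\bar w\rho h
+O\bigl(\ell^2h^2t+\ell v\pi+\theta k/n\bigr)
\leq\bar w\bigl(1+\rho c+O(\zeta)\bigr).
\]
The last step uses $t\leq\bar w$, $|\rho|\leq\ell$ and~(\ref{eq:h}).
Thus $\ln t^+\leq\ln\bar w-\theta+\rho c+O(\zeta)$.  Comparing
with~(\ref{eq:neww}),
\begin{equation}
\label{eq:newwbar}
f^+=O(\zeta),\qquad \bar w^+\leq\bar w\,e^{-\theta+\rho c+O(\zeta)} .
\end{equation}
In particular $\bar w^+\leq2\bar w$, and (G2) follows
from~(\ref{eq:zeta}) when $B$ is large.

\emph{Condition (G1).}  Step~4 ensures $v^+\leq u^+$.
By~(\ref{eq:rho}) and Lemma~\ref{lem:compare}(a,c),
\[
\|\rho\|_{\bar w}\leq\Bigl(\sum_{i\text{ near}}u_i\Bigr)^{1/2}
+2\ell\Bigl(\sum_iv_i\Bigr)^{1/2}
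\leq\sqrt{1.1Rk}+4\ell\sqrt k=O(\sqrt{Rk}).
\]
By Cauchy--Schwarz and~(\ref{eq:params}),
\[
\sum_i\bar w_i|\rho_ic_i|=O(\eta\sqrt{Rk})=O(\theta W/B),\qquad
\sum_i\bar w_i\zeta_i\leq\sqrt W\|\zeta\|_{\bar w}=O(\theta W/B).
\]
Summing~(\ref{eq:newwbar}) gives
$\sum_i\bar w^+_i\leq e^{-\theta}W(1+O(\theta/B))\leq W$.
\end{proof}

\section{Algorithm for diagonal-plus-low-rank LCPs}
\label{sec:full}

We now return to a general matrix~(\ref{eq:structure}), and to a given
strictly feasible pair $(x^0,y^0)$, which need not belong to any good
state.  Let $0<\epsilon<1$, and define
\begin{equation}
\label{eq:L}
\nu=\frac{\min_ix_i^0y_i^0}{(x^0)\tr y^0},\qquad
L=\ln\frac{2+\kappa}{\nu\epsilon},\qquad
\tau=\frac{\nu\epsilon}{32\,nWK^4}.
\end{equation}
Always $\nu\leq1/n$.  For a start near the central path,
$\nu=\Omega(1/n)$ and $L=O(\ln(n(2+\kappa)/\epsilon))$.

By \emph{rescaling} we mean a change of variables
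$(x,y)\mapsto(\Sigma x,\Sigma^{-1}y)$ with $\Sigma$ positive and
diagonal.  It preserves~(\ref{eq:structure}), (\ref{eq:pstar}), the
products $x_iy_i$, and relative changes in $x$ and $y$.  After rescaling,
and multiplying $x$, $y$ and $q$ by a scalar, we may assume that
$x^0=y^0$ and $\|x^0\|=1$.

We use the standard device of following an auxiliary path backward until
it meets the path we want~\cite{nn,ls}.  To make the two paths meet, we
first regularize the problem by the map
\[
T(x,y)=(x+\tau y,\;y+\tau x).
\]

\begin{lemma}
\label{lem:reg}
The map $T$ sends the graph of $M$ to the graph of a matrix
$\tilde M\in P_*(\kappa)$.  This matrix is the sum of a diagonal matrix
$\tilde D$ with entries in $[\tau,1/\tau]$ and a matrix of rank $k$,
whose factors can be found in $O(nk^{\omega-1})$ flops.  If $z=(x,y)$ and
$z'=(x',y')$ are nonnegative and $z-z'$ lies in the graph of $\tilde M$,
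then
\begin{equation}
\label{eq:twopoint}
x\tr y'+y\tr x'+\frac\tau4\|z-z'\|^2
\leq\frac{K^2}{8}\bigl(x\tr y+(x')\tr y'\bigr).
\end{equation}
\end{lemma}

Rescaling by $\Sigma=\tilde D^{1/2}$ puts $\tilde M$ in normal form.  We
run Fig.~\ref{fig:step} in the rescaled coordinates, but we describe the
iterates $z=(x,y)$ in the coordinates of $\tilde M$.
Conditions~(\ref{eq:products}) and~(\ref{eq:tolerance}) read the same in
both.  Fig.~\ref{fig:full} gives the whole algorithm.

\begin{figure}[ht]
\hrule\vspace{1ex}
In: $D,\Phi,U,\kappa$; strictly feasible $x^0=y^0$ with $\|x^0\|=1$;
$\epsilon\in(0,1)$.\\
Out: a strictly feasible pair with gap at most $\epsilon$.
\begin{enumerate}
\setlength{\itemsep}{.3ex}
\item Form $\tilde M$ in factored form, and set $z^0=T(x^0,y^0)$.
\item Take the state of Lemma~\ref{lem:init}, with $C$ chosen so that its
  point $z^1$ has norm $1$.
\item Iterate with $\varsigma=+1$ until
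  $\mu\geq\mu_{\max}=(16B\ell nK/\theta)^2\,W/\tau$.
\item Iterate once with $\varsigma=-1$, adding $z^0-z^1$ to $(x^+,y^+)$
  in step~2 of Fig.~\ref{fig:step}.
\item Iterate with $\varsigma=-1$ until $\mu\leq\epsilon/(4W)$.
\item Return $T^{-1}z$, where $z$ is the last point.
\end{enumerate}
\hrule
\caption{Path following for diagonal-plus-low-rank LCPs.}
\label{fig:full}
\end{figure}

To see that it works, begin with step~2.  The point $z^1$ has
$y^1=\tilde Dx^1$, so its gap lies in $[\tau/2,1/2]$.
By~(\ref{eq:products}), the first $\mu$ lies in $[\tau/(2W),1]$.

During step~3 the state stays good, and $z-z^1$ stays in the graph of
$\tilde M$.  At the end of that step both $z$ and $z^1$ have gap at most
$\mu W$, so~(\ref{eq:twopoint}) gives $\|z\|\leq2K\sqrt{\mu W/\tau}$.
By~(\ref{eq:products}), every entry of $z$ is then at least
\[
\frac{\mu}{2n\|z\|}\geq\frac{\sqrt{\mu\tau}}{4nK\sqrt W}
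\geq\frac{4B\ell}{\theta}.
\]
The entries of $z^0-z^1$ have absolute value at most $3$.  So the shift
in step~4 uses at most three quarters of the
tolerance~(\ref{eq:tolerance}), and the state stays good.  From then on,
$z-z^0$ lies in the graph of $\tilde M$.

At the end of step~5 we have $\mu\geq\epsilon/(8W)$, and $z$ has gap at
most $\epsilon/4$.  The point $z^0$ has gap at most $4$ and entries at
least $\sqrt\nu$.  By~(\ref{eq:twopoint}), the entries of $z$ are at most
$K^2/\sqrt\nu$.  With~(\ref{eq:products}) this gives
\[
\max\Bigl(\frac{x_i}{y_i},\frac{y_i}{x_i}\Bigr)
\leq\frac{K^4}{\nu}\cdot\frac{16nW}{\epsilon}=\frac1{2\tau}.
\]
Hence $T^{-1}z=(x-\tau y,\,y-\tau x)/(1-\tau^2)$ is positive and at most
$2z$, so its gap is at most $\epsilon$.  It differs from $(x^0,y^0)$ by a
vector in the graph of $M$, so it is strictly feasible.  Finally,
$|\ln\mu|=O(L)$ throughout, so there are $O(L/\theta)$ iterations.

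It remains to count flops.  The deterministic bound below rests on a
reduction to a $k\times k$ system, as in~\cite{gordon}.  The randomized
bound uses standard sketching tools.

\begin{lemma}
\label{lem:cost}
Each iteration can be carried out exactly in $O(nk^2)$ flops.
Alternatively, with probability at least $1-n^{-10}$, all the iterations
in Fig.~\ref{fig:full} can be carried out in
$\tO(nk+(1+\kappa)k^\omega)$ amortized flops each, in the following
sense.  The margins satisfy~(\ref{eq:margin}), each computed direction
lies exactly in the graph of $\tilde M$, and its error is at most a
quarter of the tolerance~(\ref{eq:tolerance}).
\end{lemma}

The analysis above applies to both versions.  The setup takes
$O(nk^{\omega-1})$ flops, which is $O(nk)$ per iteration because there
are at least $\sqrt k$ iterations.  Substituting for $\theta$
from~(\ref{eq:params}), we reach our main result.

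\begin{theorem}
\label{thm:main}
Let $M=D+\Phi U\in P_*(\kappa)$, where $D\geq0$ is diagonal and $\Phi,U$
have rank $k$.  Let $(x^0,y^0)$ be strictly feasible for the LCP $(M,q)$,
let $0<\epsilon<1$, and define $L$ by~(\ref{eq:L}).  The algorithm of
Fig.~\ref{fig:full} returns a strictly feasible pair with
$x\tr y\leq\epsilon\,(x^0)\tr y^0$ after
\[
O\bigl((1+\kappa)^{5/2}\sqrt k\;L\,\ln^{10}(n(2+\kappa))\bigr)
\]
iterations.  The deterministic version uses $O(nk^2)$ flops per
iteration.  The randomized version succeeds with probability at least
$1-n^{-10}$ and uses $\tO(nk+(1+\kappa)k^\omega)$ amortized flops per
iteration.
\end{theorem}

If $\kappa$ is unknown, we can try $1+\kappa=1,2,4,\dots$, stop each run
when it fails or exceeds its budget, and test the output.  We have not
optimized the constants or the power of the logarithm, and we make no
claim about speed in practice.  We leave open whether the factor
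$(1+\kappa)^{5/2}$ can be reduced.

\appendix

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $\alpha=x/s$, $p=1-\rho\alpha$ and $p'=1-\rho(1-\alpha)$.  Since
$c=\alpha a+(1-\alpha)b$, the second equation of~(\ref{eq:newton}) is
$pa+p'b=g$.  Both $p$ and $p'$ lie between $1$ and $1-\rho$, so they are
positive and within a factor $\ell+1$ of each other.  Also
$pp'=1-\rho+\rho^2\alpha(1-\alpha)\geq1/\ell$.

From $pa+p'b=g$ we get $ab\leq g^2/(4pp')$.  Since
$\Delta x\,\Delta y=\mu wab$, condition~(\ref{eq:pstar}) gives
\[
\sum_iw_ia_ib_i\geq-4\kappa\sum_iw_i(a_ib_i)_+
\geq-\kappa\sum_i\frac{w_ig_i^2}{p_ip_i'} .
\]
Now sum the identity $(p/p')a^2+(p'/p)b^2=g^2/(pp')-2ab$ against $w$.
This gives
\[
\|\chi\|_w^2\leq(\ell+1)\ell(1+2\kappa)\|g\|_w^2
\leq\tfrac12K^2\|g\|_w^2 .
\]
Taking $g=0$ shows that the square system~(\ref{eq:newton}) is
nonsingular.

For the second bound, let
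$\bar p=(1-\alpha)p+\alpha p'=1-2\rho\alpha(1-\alpha)$, which lies in
$[\frac12,\ell]$.  Since $d=(1-\alpha)b-\alpha a$, we have
$\bar pa=(1-\alpha)g-p'd$ and $\bar pb=\alpha g+pd$.  The bound follows
from $p,p'\leq2\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radii}]
Let $H_-=\Phi\tr\diag(\lambda^-)\Phi$ and
$X=H_-^{-1/2}\Phi\tr\diag(\lambda^-\delta)\Phi H_-^{-1/2}\succeq0$.
Since $\sum_jP_{ij}^2=P_{ii}=\sigma_i^-$,
\[
\|X\|_F^2=\sum_{i,j}P_{ij}^2\delta_i\delta_j
\leq\sum_{i,j}P_{ij}^2\frac{\delta_i^2+\delta_j^2}{2}
=\|\delta\|_{\sigma^-}^2 .
\]
For $\phi_i\neq0$, the number $\psi_i$ is the quadratic form of $X$ at
the unit vector $H_-^{-1/2}\phi_i/r_i^-$.  So
$\psi_i\leq\|X\|\leq\|\delta\|_{\sigma^-}$.  By Jensen's inequality,
$\sigma_i^-\psi_i^2\leq\sum_jP_{ij}^2\delta_j^2$, and summing over $i$
gives $\|\psi\|_{\sigma^-}\leq\|\delta\|_{\sigma^-}$.

Finally, $\lambda\geq\lambda^-(1-\delta)$, so
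$H\succeq H_-^{1/2}(I-X)H_-^{1/2}$.  If $\|X\|\leq0.01$, then
$(I-X)^{-1}\preceq I+1.02X$, and so $r^2\leq(r^-)^2(1+1.02\psi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Changing $C$ leaves $v,t,w$ fixed, multiplies $m$ and $r^-$ by the same
factor, and multiplies $\lambda$ and $\lambda^-$ by the same factor.  So
we may take $C=1$.  Then $\hat m=s/R$ and
$\lambda=uR^{2-\beta}/s^2=\one$, which gives (G3) and (G4).  Next,
$v\leq R^{-\ell}\leq k/n\leq u$, so $t\leq3u=w$ and $f=0$.  Finally
$\sum_im_i^2=k$, so $\sum_i\bar w_i=6R^\beta k\leq W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By (G3), $e^{-0.02}r^-\leq r\leq e^{0.02}r^-$, so $m^2\leq1.1r^2$ and
$r^2\leq1.1m^2$.  By definition, $\lambda\hat m^2=u(\hat m/s)^\beta$.  If
$i$ is near then $\hat m_i=m_i$, and so
\begin{equation}
\label{eq:near}
u_i(m_i/s_i)^\beta\leq1.1\sigma_i\leq1.1 .
\end{equation}

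(a) Use $m_i/s_i\geq1/R$ in~(\ref{eq:near}).

(b) For $i\in F$ we have $\hat m_i\leq2s_i/R$.  So
$\sigma_i\leq1.1\lambda_i\hat m_i^2\leq1.1u_i(2/R)^\beta\leq4.4u_i/R$,
since $R^{1/\ell}\leq2$.

(c) If $m_i\geq s_i/2$, then $i$ is near, and
$v_i\leq u_i\leq2.2\sigma_i$ by~(\ref{eq:near}).  Otherwise
$v_i\leq2^{-\ell}\leq1/n$.

(d) If $i$ is near, then $v_i\leq u_i$ and~(\ref{eq:near}) give
$(m_i/s_i)^{\ell+\beta}\leq1.1$.  If $i$ is far, then $m_i<s_i$.  So
$m\leq1.1s$, and $r\leq2s$.  Finally,
$\lambda s^2=u(s/\hat m)^{2-\beta}\leq uR^{1+1/\ell}\leq2R\bar w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\Delta y=M\Delta x$ and
$(\Delta\tilde x,\Delta\tilde y)=T(\Delta x,\Delta y)$.  Then
\[
\Delta\tilde x\,\Delta\tilde y
=(1+\tau^2)\Delta x\,\Delta y+\tau(\Delta x^2+\Delta y^2).
\]
The function $\varphi$ is positively homogeneous with slope at least $1$,
and $\|T\|\leq2$.  So~(\ref{eq:pstar}) gives
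\begin{equation}
\label{eq:strong}
\sum_i\varphi(\Delta\tilde x_i\Delta\tilde y_i)
\geq\tau\|(\Delta x,\Delta y)\|^2
\geq\frac\tau4\|(\Delta\tilde x,\Delta\tilde y)\|^2 .
\end{equation}
In particular $\Delta\tilde x=0$ forces $\Delta x=0$, so $I+\tau M$ is
invertible.  The image of the graph of $M$ is therefore the graph of
\[
\tilde M=(M+\tau I)(I+\tau M)^{-1}
=\tau^{-1}I-(\tau^{-1}-\tau)(I+\tau M)^{-1},
\]
and $\tilde M\in P_*(\kappa)$ by~(\ref{eq:strong}).  With
$E=(I+\tau D)^{-1}$, the Woodbury identity gives
\[
\tilde M=(D+\tau I)E+(1-\tau^2)\,E\Phi\,(I+\tau UE\Phi)^{-1}UE ,
\]
which has the stated form and cost.

For~(\ref{eq:twopoint}), note that
$(x_i-x_i')(y_i-y_i')=(x_iy_i+x_i'y_i')-(x_iy_i'+x_i'y_i)$, where both
brackets are nonnegative.  So $\varphi$ of this product is at most
$(1+4\kappa)(x_iy_i+x_i'y_i')-(x_iy_i'+x_i'y_i)$.  Sum over $i$, and
use~(\ref{eq:strong}) and $1+4\kappa\leq K^2/8$.
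\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We work in normal form, with $\alpha,p,p',\bar p$ as in the proof of
Lemma~\ref{lem:newton}.

\emph{Exact version.}  Let $Z=\diag(\alpha p'/\bar p)$ and
$\hat g=xyg/(s\bar p)$.  With $\xi=V\Delta x$, the
system~(\ref{eq:newton}) is equivalent to
\[
J\xi=V\hat g,\qquad \Delta x=\hat g-Z\Phi\xi,\qquad
\Delta y=\Delta x+\Phi\xi,\qquad\text{where }J=I+VZ\Phi .
\]
The $k\times k$ matrix $J$ is invertible because~(\ref{eq:newton}) is
nonsingular.  Forming and inverting $J$ and $H$, and computing $m^+=r$,
take $O(nk^2)$ flops.  The rest of the iteration takes $O(nk)$.

\emph{Sketching tools.}  We use two standard facts; see~\cite{woodruff}.
In each, the cost depends polylogarithmically on the inverse failure
probability.  We draw fresh randomness for every use and take a union
bound.
\begin{enumerate}
\item[(S1)] Let $A\in\Re^{n\times j}$ and $0<\epsilon_1<\frac12$.  A
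  subsampled randomized Hadamard transform $S$ with
  $\tO(j/\epsilon_1^2)$ rows satisfies
  $(1-\epsilon_1)A\tr A\preceq A\tr S\tr SA\preceq(1+\epsilon_1)A\tr A$
  with high probability.  Moreover $\|S\|\leq\sqrt n$, and $SA$ costs
  $\tO(nj)$ flops.  (If more than $n$ rows are called for, take $S=I$.)
\item[(S2)] A scaled random sign matrix with $\tO(1)$ rows preserves the
  norms of $n$ given vectors to any fixed relative accuracy, with high
  probability.
\end{enumerate}

\emph{Margins.}  We estimate norms as Spielman and Srivastava
do~\cite{ss}.  Apply (S1) to $A=\diag(\lambda)^{1/2}\Phi$ with a small
constant $\epsilon_1$, and let $\tilde H=A\tr S\tr SA$.  Then
$\|SA\tilde H^{-1}\phi_i\|$ approximates $r_i$.  Apply (S2) to these $n$
vectors, multiplying the matrices from the left.  In $\tO(nk+k^\omega)$
flops we obtain $r$ to any fixed relative accuracy, and in particular a
vector $\tilde r$ with $r\leq\tilde r\leq1.01r$.  We treat $r^-$ in the
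same way.

Next, for $\phi_i\neq0$,
\[
\sqrt{\psi_i}
=\|\diag(\lambda^-\delta)^{1/2}\Phi H_-^{-1}\phi_i\|/r_i^- .
\]
Run $O(\ln(1/\theta))$ steps of iterative refinement for $H_-$,
preconditioned by its sketch.  This defines a symmetric linear operator
$G$ with $\|H_-^{1/2}GH_-^{1/2}-I\|\leq\theta/10$, which we can apply in
$\tO(nk)$ flops.  Define $\psi'$ by using $G$ in place of $H_-^{-1}$
above.  The matrix $X$ in the proof of Lemma~\ref{lem:radii} has norm at
most $1$, so $|\sqrt{\psi'}-\sqrt\psi|\leq\theta/10$ and
$|\psi'-\psi|\leq\theta/4$.  By (S2) we can compute $\psi''$ with
$0.99\psi'\leq\psi''\leq1.01\psi'$ in $\tO(nk)$ more flops.  Then
\[
0.51\psi\leq0.55\psi''+\theta/2\leq0.6\psi+\theta .
\]
Since $r\leq me^{0.51\psi}$, the vector
$m^+=\min(\tilde r,\,me^{0.55\psi''+\theta/2})$
satisfies~(\ref{eq:margin}).

\emph{The slowly changing part of $J$.}  Maintain a diagonal $0/1$ matrix
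$Z_0$ such that $x_i\leq2y_i$ where its entry is $0$, and $y_i\leq2x_i$
where its entry is $1$.  Initially $x=y$ and $Z_0=0$, and we flip an
entry only when forced to.  We store $J_0=I+VZ_0\Phi$.

Before each flip of entry $i$, the value $\ln(x_i/y_i)$ has moved by at
least $\ln2$ since the previous flip or the start.  In one iteration
these values move by a total of $O(\sum_i\chi_i+n\theta)$.  This is
$O(n/\sqrt k)$, by~(\ref{eq:chi2}), $\bar w\geq k/n$ and Cauchy--Schwarz.
A batch of $j$ flips costs $O((j+k)k^{\omega-1})$ flops.  So the
amortized cost of maintaining $J_0$ is
$O(nk^{\omega-3/2}+k^\omega)=O(nk+k^\omega)$.

\emph{The rest of $J$.}  Let $\Omega=\diag(\sqrt{xy}/s)$, so that
$\Omega^2=\diag(\alpha(1-\alpha))$.  Put $A_1=\Omega\Phi$,
$A_2=\Omega V\tr$, $H_1=A_1\tr A_1$ and $H_2=A_2\tr A_2$.  We have
$0<Z_{ii}\leq4\ell\alpha_i$ and $0<1-Z_{ii}\leq4\ell(1-\alpha_i)$.  By
the choice of $Z_0$,
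\[
J=J_0+A_2\tr NA_1,\qquad\text{where }N=\Omega^{-2}(Z-Z_0)
\text{ has }\|N\|\leq12\ell .
\]
For any right-hand side $g$ we have $\Omega^{-1}\hat g=\sqrt{xy}\,g/\bar p$,
so
\begin{equation}
\label{eq:ghat}
\ell^{-1}\|g\|_{xy}\leq\|\Omega^{-1}\hat g\|\leq2\|g\|_{xy}.
\end{equation}
Also $V\hat g=A_2\tr\Omega^{-1}\hat g$, and Lemma~\ref{lem:newton} gives
$\|A_1\xi\|=\|d\|_{xy}\leq K\|g\|_{xy}$.  Hence
\[
\|H_1^{1/2}J^{-1}H_2^{1/2}\|=\|A_1J^{-1}A_2\tr\|\leq K\ell .
\]

Apply (S1) to the matrix $[A_2\;\;NA_1]$ with
$\epsilon_1=1/(36K\ell^2)$, and let $\tilde J=J_0+A_2\tr S\tr SNA_1$.
Then $\|H_2^{-1/2}(\tilde J-J)H_1^{-1/2}\|\leq12\ell\epsilon_1$, so
\[
\|H_2^{-1/2}\tilde JJ^{-1}H_2^{1/2}-I\|\leq\tfrac13,
\qquad\text{and hence}\qquad
\|I-H_2^{-1/2}J\tilde J^{-1}H_2^{1/2}\|\leq\tfrac12 .
\]
Forming and inverting $\tilde J$ costs $\tO(nk+(1+\kappa)k^\omega)$
flops.  Starting from $\xi=0$, repeat
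$\xi\leftarrow\xi+\tilde J^{-1}\varrho$, where $\varrho=V\hat g-J\xi$ is
the residual.  Each round costs $O(nk)$ flops.  After $j$ rounds,
$\|H_2^{-1/2}\varrho\|\leq2^{1-j}\|g\|_{xy}$.

To keep the direction exactly in the graph, set
\[
\hat g'=\Omega S\tr SA_2(A_2\tr S\tr SA_2)^{-1}\varrho .
\]
Then $V\hat g'=\varrho$ and
$\|\Omega^{-1}\hat g'\|\leq\sqrt{2n}\,\|H_2^{-1/2}\varrho\|$.  The
direction $\Delta x=\hat g-\hat g'-Z\Phi\xi$, $\Delta y=\Delta x+\Phi\xi$
solves~(\ref{eq:newton}) exactly for a right-hand side $g-g'$.
By~(\ref{eq:ghat}), $\|g'\|_w=O(\ell\sqrt n\,2^{-j})\|g\|_w$.  Now apply
Lemma~\ref{lem:newton} to $g'$, using $\|g\|_w\leq3\eta/K$ and
$w\geq1/(2n)$.  The errors in $\Delta x/x$ and $\Delta y/y$ are
$O(n\ell2^{-j})$ in every coordinate.  This is below $\theta/(4B\ell)$
for some $j=O(\ln(n(2+\kappa)))$.
\end{proof}

\end{document}
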